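# Sparse Self-Attention Matrices Need Fewer Than 2k Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-attention module with fixed weights produces different attention patterns on different inputs. Likhosherstov, Choromanski and Weller showed that one such module can approximate every $L\times L$ stochastic matrix with at most $k$ nonzero entries per row and column. At fixed precision, their dimension is $d=O(k^2\log L)$. Cyclic polytopes lower this to $d=2k$, which is optimal when only the rows are sparse. **Is $2k$ still necessary when the columns are sparse too?** We show that it is not: **$d=\lceil(2-c)k\rceil$ suffices for an absolute constant $c>0$**, at every length and precision, and ratios of nonzero entries are reproduced exactly. For large $k$, **$d=\lfloor1.32k\rfloor$ suffices for almost every $k$-regular pattern**. In the worst case $d\ge k$ is necessary. The same constructions improve the Alon–Frankl–Rödl bound on the sign rank of bounded-degree matrices.

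## 1 Introduction

In a Transformer, the self-attention matrix determines which tokens exchange information. It is the row-wise softmax of a matrix of rank at most $d$, and $d$ is usually far below the sequence length $L$. Likhosherstov, Choromanski and Weller [1] asked which sparse matrices remain attainable under this constraint. They considered targets with at most $k$ nonzero entries in each row and column, where nonzero entries of one row differ by a factor of at most $\gamma$. They proved that

$$d\ \ge\ 32\,\epsilon_2^{-2}k^2\max\big(\log(\gamma/\epsilon_1)+\epsilon_2,\,1\big)^2\log\big(2L^2(L-1)\big)\tag{1}$$

suffices. Here $\epsilon_1$ bounds the relative weight of the zero entries, and $\epsilon_2$ bounds the error in the log-ratios of the nonzero entries.

Placing the keys on the moment curve reduces the dimension to $2k$. This construction is classical [2, 3] and has been applied to graph embeddings, attention, retrieval and softmax layers [4–7]. It is optimal if every $k$-subset of the keys must be selectable [6–8]. However, the targets in [1] use each key at most $k$ times, and the keys may depend on the target. To our knowledge, this has not been used to lower the coefficient $2$. **Can sparsity of the columns reduce the dimension below $2k$?**

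We prove that it can, by an amount linear in $k$. On the moment curve, a query spends two coordinates on each key that it selects. We let the keys use those same two coordinates to select queries.

Section 2 fixes notation. Section 3 states and proves the main theorem, deferring two probabilistic lemmas to Appendix A. Section 4 treats typical patterns and gives a lower bound. We then discuss related work and limitations.

## 2 Prerequisites: self-attention module and sparse patterns

For an input $X\in\mathbb R^{L\times d_{hid}}$ and weights $W_{\mathcal Q},W_{\mathcal K}\in\mathbb R^{d_{hid}\times d}$, the self-attention matrix is

$$\mathrm{SAM}(X;d,W_{\mathcal Q},W_{\mathcal K})=\mathrm{softmax}(XW_{\mathcal Q}W_{\mathcal K}^\top X^\top),$$

with softmax applied to each row.

As in [1], a matrix $A$ is *$k$-nonzero-bounded* if no row or column has more than $k$ nonzero entries. Write $S_i\subseteq[L]$ for the support of row $i$. The *support graph* is the bipartite graph joining row $i$ to the columns in $S_i$. The *degree* of a family of sets is the largest number of its members that share an element.

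## 3 Approximating sparse matrices below dimension 2k

### 3.1 The main result

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $L,k\ge1$, $r=\lceil(2-c)k\rceil$, $d\ge r$ and $d_{hid}\ge\max(d,2r)$. There exist $W_{\mathcal Q},W_{\mathcal K}\in\{0,1\}^{d_{hid}\times d}$ such that, for every right stochastic $k$-nonzero-bounded $A\in\mathbb R^{L\times L}$ and every $\epsilon_1>0$, some $X$ makes $M=\mathrm{SAM}(X;d,W_{\mathcal Q},W_{\mathcal K})$ satisfy*

$$\frac{M_{i,j_1}}{M_{i,j_2}}<\epsilon_1\quad\text{if }A_{i,j_1}=0,\ A_{i,j_2}\ne0,\tag{2}$$

$$\frac{M_{i,j_1}}{M_{i,j_2}}=\frac{A_{i,j_1}}{A_{i,j_2}}\quad\text{if }A_{i,j_1}\ne0,\ A_{i,j_2}\ne0.\tag{3}$$

*A randomized algorithm finds $X$ in an expected number of real operations polynomial in $L$ and $d_{hid}$.*

The parameters $L,\gamma,\epsilon_1,\epsilon_2$ no longer affect the dimension. The right side of (1) exceeds $4k\ge2r$ throughout the range $\epsilon_2<\sqrt2$ of [1]. Hence Theorem 1 covers every pair $(d,d_{hid})$ allowed there, including $d_{hid}=d$.

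### 3.2 Proof of Theorem 1: exposed sets and the idea of the proof

Say that $A$ has *logit rank at most $r$* if, for every $\epsilon_1>0$, the softmax of some matrix $Z$ of rank at most $r$ satisfies (2) and (3). It suffices to establish this property. Indeed, write $Z=QK^\top$ with $Q,K\in\mathbb R^{L\times r}$ and set $X=[Q\ \ K\ \ 0]$. Take the fixed coordinate projections for which $XW_{\mathcal Q}=[Q\ \ 0]$ and $XW_{\mathcal K}=[K\ \ 0]$.

A function $f:[L]\to\mathbb R$ *exposes* a set $S$ if $f=0$ on $S$ and $f>0$ elsewhere. A linear space exposes $S$ if one of its members does. Let $P_n$ be the space of polynomials of degree at most $n$, restricted to $[L]$. The first lemma collects standard facts.

**Lemma 1.**

- *(a) $P_{2h}$ exposes every set of size at most $h$.*
- *(b) If $F\supseteq P_n$ exposes $V$ and $|V|\le n+1$, then $F$ exposes every subset of $V$.*
- *(c) For a family of degree at most $b$, one space of dimension at most $(2b+1)^\ell$ exposes all unions of between $1$ and $\ell$ members, and all intersections of such unions.*
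- *(d) If $F\supseteq P_{k-1}$ exposes every $S_i$, then $A$ has logit rank at most $\dim F-1$.*

*Proof.* (a) Use $\prod_{s\in S}(j-s)^2$.

(b) Interpolate $0$ on the subset and $1$ on the rest of $V$. Then add a large multiple of a function exposing $V$.

(c) Index the members $V_a$ by distinct integers. The function
$$f_a(j)=\prod_{a':\,j\in V_{a'}}(a-a')^2$$
exposes $V_a$. It is a polynomial of degree at most $2b$ in $a$, so all the $f_a$ lie in the span of $2b+1$ coefficient functions of $j$. Products of $\ell$ such functions, with repetition allowed, expose unions. Sums expose intersections.

(d) Interpolate $\log A_{i,j}$ on $S_i$ and subtract a large multiple of a function exposing $S_i$. This gives logits in $F$ that satisfy (2) and (3). Softmax ignores constants, so we may project every row along the constants onto a fixed complement in $F$. ∎

Parts (a) and (d) give the known bound $2k$. To go lower, we shrink the supports in rounds.

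In a *round*, each row has a current set $C_i\subseteq S_i$, and we choose an ordered partition of $[L]$ into blocks. Each row makes one of the following moves.

1. It *stalls*, that is, it deletes nothing.
2. It deletes the first block meeting $C_i$, provided that this block lies inside $C_i$.
3. It deletes the first block meeting $C_i$ together with the next block, provided that both are singletons inside $C_i$.

**A block with more than one element may be deleted by at most one row.**

**Lemma 2.** *Suppose $F\supseteq P_{k-1}$ exposes all current sets after a round. Then some $F'\supseteq F$ with $\dim F'\le\dim F+2$ exposes all current sets before the round.*

*Proof.* Let $f_i\in F$ expose the set of row $i$ after the round. Let $\lambda(j)$ be the position of the block containing $j$. Define a positive function $z$ by $z=f_i$ on a non-singleton block deleted by row $i$, and $z=1$ on all other blocks. For a small $\eta>0$, put
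$$F'=F+\mathrm{span}\{z\eta^{\lambda},\,z\eta^{2\lambda}\}.$$

The sets of stalling rows are already exposed. For any other row $i$, let $\lambda_i$ be the position of the last block that it deletes. Rescale $f_i$ so that $f_i=z$ on that block. Put $w=\eta^{\lambda-\lambda_i}$ and
$$g_i=f_i+zw\big(\xi(w-1)-1\big)\in F'.$$
For move 2, take $\xi=1$. For move 3, with earlier singleton $\{j_1\}$, take $\xi=\eta(1-\eta f_i(j_1))/(1-\eta)$. In both cases $g_i$ vanishes on the deleted elements.

Let $R\ge kL^k$ bound all nonzero values of $z$ and of the $f_i$, as well as their reciprocals. Take $\eta=1/(10R^3)$, so that $\eta/2\le\xi\le1$.

- On blocks before the deleted ones, $w\ge\eta^{-1}$ for move 2 and $w\ge\eta^{-2}$ for move 3. Hence $\xi(w-1)-1\ge1$ and $g_i\ge10R^2$. These blocks miss $C_i$.
- On blocks after the deleted ones, $w\le\eta$. Hence $|g_i-f_i|\le2R\eta$.

It follows that $|g_i|\le2R\eta$ on $C_i$ and $g_i\ge1/R-2R\eta$ off $C_i$. The Lagrange interpolant of $g_i$ on $C_i$ lies in $P_{k-1}$, and its absolute value on $[L]$ is at most $kL^k\cdot2R\eta\le2R^2\eta$. Subtracting it from $g_i$ gives a function exposing $C_i$. ∎

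A round thus costs two dimensions, and deleting one element per row in each round reproduces the bound $2k$. There are two ways for a row to get ahead. If it overlaps heavily with other rows, it can often use move 3. If it overlaps little, it can receive a private block of $\Omega(k)$ elements. Private blocks may force other rows to stall, and the main task is to keep this loss below the gain.

### 3.3 Proof of Theorem 1: construction through random rounds

Fix a sufficiently small absolute constant $\theta>0$, put $\delta=\theta^{9/8}$, and let $k$ be large in terms of $\theta$. All asymptotic notation refers to $k\to\infty$ and is uniform in $L$ and $A$.

**Lemma 3.** *Starting from the sets $S_i$, there are $n=\lfloor k/10\rfloor$ rounds leading to sets $T_i$ of size at most $k-n$ such that every row satisfies*
$$|T_i|\le k-n-\theta k/70\qquad\text{or}\qquad\sum_b|T_i\cap T_b|^2\le\theta k^3.$$

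Let $H$ be the set of rows for which the first alternative fails. Call $G\subseteq H$ *$\beta$-thin* if, for every column $j$ and every $a\in G$,

$$\#\{b\in G:j\in T_b\}\le\beta k,\qquad\sum_{b\in G}|T_a\cap T_b|^2\le\beta\theta k^3.\tag{4}$$

In particular, $H$ is $1$-thin. Put $\alpha=e^{-101}/4$.

**Lemma 4.** *Let $\delta\le\beta\le1$, let $G$ be $\beta$-thin, and let the current sets satisfy $C_i\subseteq T_i$. There are $N=\lceil\beta k/25\rceil$ further rounds, a $(\beta/2)$-thin set $G'\subseteq G$, and a space $E$ of dimension $o(k)$ with these properties.*

1. *Each row of $G\setminus G'$ deletes at least $\alpha k$ elements in some round, or ends with fewer than $k/2$ elements.*
2. *Each row $i\in[L]$ stalls at most $6\delta N$ times, or its final set lies in a set of size less than $3k/2$ exposed by $E$.*

Both lemmas are proved in Appendix A.

Apply Lemma 3. Then apply Lemma 4 with $\beta=1,\frac12,\frac14,\dots$ for as long as $\beta\ge\delta$, starting from $G=H$. These $O(1)$ applications of Lemma 4 use at most $2k/25+O(1)\le k/10$ rounds. The total number of rounds is therefore $t\le k/5$.

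Let $G^*$ be the last thin set. The family $(T_i)_{i\in G^*}$ has degree at most $\delta k$. By Lemma 1(c), it is exposed by a space $E^*$ of dimension at most $2\delta k+1$. Put
$$h=\lfloor k-t-\theta k/80\rfloor\ge3k/4,$$
and let $F$ be the sum of $P_{2h}$, $E^*$ and the spaces $E$ from Lemma 4.

We claim that $F$ exposes every final set $C_i$. If $i\in G^*$, or if the second alternative of property 2 ever holds for $i$, this follows from Lemma 1(b). Every other row stalls at most $\delta k$ times after the first $n$ rounds, and there are two cases.

- If $i\notin H$, then $|C_i|\le k-t-\theta k/70+\delta k$.
- If $i\in H\setminus G^*$, then $|C_i|<k/2$ or $|C_i|\le k-t-(\alpha k-1)+\delta k$.

For small $\theta$, both cases give $|C_i|\le h$. Lemma 1(a) then proves the claim.

Now undo the $t$ rounds using Lemma 2. The resulting space contains $P_{k-1}$, exposes every $S_i$, and has dimension at most
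$$2h+2t+2\delta k+o(k)\le\big(2-\theta/40+2\theta^{9/8}+o(1)\big)k\le(2-\theta/50)k.$$
By Lemma 1(d), this bounds the logit rank for all $k\ge k_0$, where $k_0$ is an absolute constant.

Take $c=\min(\theta/50,1/k_0)$. For $k<k_0$ we then have $r=2k$, and the space $P_{2k}$ suffices. The running time is verified in Appendix A.4. ∎

### 3.4 The case of causal self-attention

Causal self-attention sets the entries above the diagonal to zero and renormalizes each row.

**Corollary 1.** *For lower triangular $A$, Theorem 1 holds for causal self-attention, with $j_1,j_2\le i$ in (2) and (3).*

*Proof.* Masking and renormalizing preserve the ratios between unmasked entries of a row. ∎

## 4 Typical patterns and a lower bound

The constant $c$ obtained above is extremely small. A second construction saves about a third of the dimension on typical patterns.

**Theorem 2.** *There are absolute constants $k_1$ and $g$ such that the following hold for all $k\ge k_1$.*

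1. *A right stochastic $k$-nonzero-bounded matrix has logit rank at most $1.32k$ if its support graph has no cycle shorter than $g$.*
2. *Choose a support uniformly among those with exactly $k$ entries in each row and column. With probability tending to $1$ as $L\to\infty$, every right stochastic matrix with that support has logit rank at most $1.32k$.*

The proof is in Appendix B. By Section 3.2, fixed weights with $d=\lfloor1.32k\rfloor$ and $d_{hid}=2d$ achieve (2) and (3) for all these matrices.

Theorem 1 is within a factor of two of the optimum.

**Proposition 1.** *Let $L>k$, $0<\epsilon_1<1$ and $0\le k\epsilon_2\le\log(1/\epsilon_1)$. Some right stochastic $k$-nonzero-bounded matrix requires $d\ge k$, even if (3) need only hold up to a factor $e^{\pm\epsilon_2}$.*

*Proof.* Let $A$ be block diagonal, consisting of a $(k+1)\times(k+1)$ block and an identity block. The first block has zero diagonal and all other entries equal to $1/k$.

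In the corresponding block of logits, subtract from each row its largest off-diagonal entry. The off-diagonal entries now have absolute value at most $\epsilon_2$, and the diagonal entries are below $\log\epsilon_1$. The block is strictly diagonally dominant, so its rank is $k+1$. The subtraction changed the rank by at most one. ∎

## 5 Related work

**Expressive power of attention and softmax.** The problem and the ratio criterion are those of [1]. Sanford, Hsu and Telgarsky [5] used cyclic polytopes to compute sparse averages by attention in dimension $O(k)$. Wang et al. [6] and Zucchet, Lee and Linderman [7] identified $2k$ as the threshold for selecting all $k$-subsets, in retrieval and in softmax layers respectively. Basri and Jacobs [9] studied prescribed probabilities on the most likely tokens. Bangachev et al. [10] determined the dimension needed for optimal margins. The $2k$ lower bounds in [6, 7] use all $k$-subsets of a set of keys, so they do not apply to $k$-nonzero-bounded matrices.

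**Sign rank.** Alon, Frankl and Rödl [3] proved that a Boolean matrix with at most $k$ ones per row has sign rank at most $2k+1$. This is sharp [8], and Chanpuriya et al. [4] obtained the same bound for graphs of maximum degree $k$. Subtracting a threshold from each row of our logits gives sign rank at most $\lceil(2-c)k\rceil+1$ when the columns are also $k$-sparse. In the setting of Theorem 2 it gives $1.32k+1$.

**Techniques.** Lemma 1 adapts the polynomial method of [2, 3]. Entrywise products of such factorizations appear in [11]. The separated scales in Lemma 2 are in the spirit of sewing and lexicographic constructions of polytopes [12]. Assigning edges to either endpoint is suggested by work on star arboricity [13]. Lemma 4 follows the semi-random method [14]. The branching recursion in Appendix B is the one behind the core thresholds of Pittel, Spencer and Wormald [15].

## 6 Limitations

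The best worst-case coefficient lies between $1$ and $2-c$, and we do not determine it. Both improvements over $2k$ require large $k$. They reduce the query–key dimension, and the input width is twice that dimension. Our inputs have entries of very different magnitudes. The theorems therefore concern expressiveness over the reals, and they do not replace random projections when numerical robustness is required.

## 7 Conclusion

The dimension $2k$ is optimal for row-sparse attention, but not for attention that is sparse in both directions. One fixed module of dimension $\lceil(2-c)k\rceil$ approximates all such matrices with exact nonzero ratios. For large $k$, dimension $1.32k$ suffices for almost all regular patterns.

## Appendix A. Concentration bounds and proofs of Lemmas 3 and 4

### A.1 Probabilistic tools

**(T1)** Suppose the adapted variables $Y_1,\dots,Y_N\ge0$ have conditional means at least $m$ and conditional second moments at most $v$. Then
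$$\mathbb P\Big(\sum_s Y_s\le mN/2\Big)\le e^{-m^2N/(8v)}.$$
This follows from Markov's inequality for $\exp(-\frac m{2v}\sum_s Y_s)$, using $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

**(T2)** If $N$ adapted indicators have conditional means at most $m$, their sum is stochastically dominated by $\mathrm{Bin}(N,m)$. It is therefore at least $2mN$ with probability at most $e^{-mN/3}$.

**(T3)** [16, Theorem 1.1] Let $N$ indicators be functions of independent variables, each of which influences at most $s$ indicators. Their sum falls at least $uN$ below its mean with probability at most $e^{-2u^2N/s}$.

**(T4)** Suppose that each bad event has probability at most $p$ and shares underlying independent variables with at most $\Delta$ others. If $ep(\Delta+1)\le1$, the local lemma gives an outcome with no bad event. Resampling finds one in an expected number of steps at most the number of events [17].

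In every use of (T4), variables and events are attached to vertices of the support graph. Each vertex carries $O(1)$ events, and each event depends only on variables within a bounded distance. Hence $\Delta=k^{O(1)}$, and it suffices to bound each probability by $k^{-\omega(1)}$.

### A.2 Proof of Lemma 3

In each round, give independent uniform labels to all triples $(b,j,j')$ with $j,j'\in S_b$, allowing $j=j'$. List the pairs $j,j'$ in the order of their labels. Order the columns by first appearance, with unused columns last, and make every block a singleton.

For a nonempty current set $C$, consider the first triple with $j\in C$ or $j'\in C$. If $j\ne j'$ and both lie in $C$, they are consecutive and are the first two elements of $C$. The row then deletes both. Otherwise it deletes its first element. Thus $|T_i|\le k-n$, and the history of row $i$ depends only on triples that meet $S_i$.

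Put $\kappa(C)=\sum_b|C\cap S_b|^2$. Since $\sum_b|C\cap S_b|\le k^2$, at most $2k^3$ triples meet $C$. At least $\kappa(C)-k^2$ of them cause a double deletion. While $\kappa(C)>\theta k^3$, a double deletion therefore has conditional probability at least $\theta/3$.

The bad event for row $i$ is that $\kappa(T_i)>\theta k^3$ and fewer than $\theta k/70$ double deletions occur. The quantity $\kappa$ never increases. Apply (T1) to the indicators of a double deletion, set to $1$ once $\kappa\le\theta k^3$. This bounds the probability of the bad event by $e^{-\Omega(k)}$.

By (T4), all bad events can be avoided. The lemma follows because $\sum_b|T_i\cap T_b|^2\le\kappa(T_i)$. ∎

### A.3 Proof of Lemma 4

A *sample* $\Sigma$ contains each row of $G$ independently with probability $\pi=100/(\beta k)$. Write $U(\Sigma)=\bigcup_{b\in\Sigma}T_b$, abbreviated to $U$. By (4), any given column is outside $U$ with probability at least
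$$(1-\pi)^{\beta k}\ge\mu:=e^{-101}=4\alpha.$$
Fix an integer $\ell$ with $(1-\mu)^\ell\le\delta$.

**Lemma 5.** *Let $V\subseteq[L]$ be a fixed set.*

- *(a) If $|V|\ge k/2$, then $\mathbb P(|V\setminus U|<\alpha k)\le1/2$.*
- *(b) If $|V|\ge3k/2$, then $\mathbb P(|V\setminus U|<\alpha k)\le\delta$.*
- *(c) The probability that $V\subseteq U$, but no $\ell$ or fewer sampled sets cover $V$, is at most $\delta$.*

*Proof.* For (a) and (b), pass to a subset so that $|V|\le2k$. Put $p=\theta^{1/10}$ and $B=\{b\in G:|T_b\cap V|\ge pk\}$. By Cauchy–Schwarz,
$$\sum_{a,b\in B}|T_a\cap T_b|\ge\sum_{j\in V}\big(\#\{b\in B:j\in T_b\}\big)^2\ge\frac{(|B|pk)^2}{2k}.$$
If $B$ is nonempty, some $a\in B$ therefore has $\sum_{b\in B}|T_a\cap T_b|\ge|B|p^2k/2$. Cauchy–Schwarz and (4) now give
$$|B|p^4k^2/4\le\sum_{b\in B}|T_a\cap T_b|^2\le\beta\theta k^3.$$
Hence $\pi|B|\le400\theta^{3/5}$. The sample meets $B$ with probability at most $400\theta^{3/5}$. It contains two or more members of $B$ with probability at most $400^2\theta^{6/5}$.

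Condition on $\Sigma\cap B$. Assume that it is empty in case (a), and has at most one member in case (b). Then $V'=V\setminus U(\Sigma\cap B)$ has at least $k/2$ elements. Each of them stays uncovered with probability at least $\mu$, and each remaining coin influences fewer than $pk$ of them. By (T3) with $u=\mu/2$, fewer than $\alpha k$ stay uncovered with probability at most $e^{-\mu^2/(4p)}$. Since $6/5>9/8$, both claims follow for small $\theta$.

For (c), repeatedly pick an element of $V$ that is not covered by the sampled sets found so far. Reveal the unrevealed coins of the rows containing it, one at a time, until a sampled row is found. All previously revealed coins of rows containing this element were negative. So, with conditional probability at least $\mu$, the element is outside $U$ and the search fails. The event in (c) requires $\ell$ successful searches in a row, which has probability at most $(1-\mu)^\ell$. ∎

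**The rounds.** Use an independent sample $\Sigma$ in each of the $N=\lceil4/\pi\rceil$ rounds. Arrange the blocks as follows:

- first, the columns outside $U$, as singletons in increasing order;
- next, the nonempty sets $\Lambda_a=C_a\setminus U(\Sigma\setminus\{a\})$ for $a\in\Sigma$;
- last, all remaining columns, as singletons.

A sampled row $a$ deletes $\Lambda_a$. This is legal because $C_a\subseteq U$ and $C_a$ misses $\Lambda_b$ for every other $b\in\Sigma$. An unsampled row deletes its first element outside $U$, if it has one.

Thus row $i$ can stall only when $C_i\subseteq U$. Its history depends only on the coins of rows $b$ with $T_b\cap T_i\ne\emptyset$.

**Property 1 and thinness.** Say that $a\in G$ *succeeds* in a round if it is sampled and either $|\Lambda_a|\ge\alpha k$ or $|C_a|<k/2$. Let $G'$ consist of the rows of $G$ that never succeed. Property 1 then holds by definition.

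Given the past, the set $C_a\setminus U(\Sigma\setminus\{a\})$ is independent of the coin of $a$, and it contains $C_a\setminus U$. By Lemma 5(a), row $a$ succeeds with conditional probability at least $\pi/2$.

Each inequality in (4) has the form $\sum_{b\in G}w_b\le\Gamma$ with $0\le w_b\le1$. In the first, $w_b=\mathbf 1[j\in T_b]$ and $\Gamma=\beta k$. In the second, $w_b=|T_a\cap T_b|^2/k^2$ and $\Gamma=\beta\theta k$. The corresponding bad event is $\sum_{b\in G'}w_b>\Gamma/2$.

If the rows that have not succeeded before round $s$ have total weight above $\Gamma/2$, let $Y_s$ be the weight of those among them that succeed in round $s$. Otherwise put $Y_s=\pi\Gamma/4$. Then (T1) applies with
$$m=\pi\Gamma/4,\qquad v=\pi\Gamma+(\pi\Gamma)^2,\qquad\pi\Gamma\in\{100,\,100\theta\}.$$
The bad event implies $\sum_sY_s<\Gamma/2\le mN/2$, so its probability is $e^{-\Omega(k)}$.

**The space $E$.** After the rounds, draw $J=\lceil\log^2k\rceil$ further independent samples, called *trials*. No deletions take place in the trials.

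For a row with nonempty final set $C_i$, start with $V_i=[L]$. Whenever at most $\ell$ sets of a trial cover $C_i$, choose the lexicographically first such cover whose sets all meet $C_i$. Intersect $V_i$ with the union of this cover. If $C_i$ is empty, put $V_i=\emptyset$. In either case $C_i\subseteq V_i$, and $V_i$ depends only on the coins of rows whose sets meet $T_i$.

For each column, declare it a bad event that more than $200J$ of the sets sampled in the trials contain that column. By (T2), this has probability $e^{-\Omega(J)}$. If none of these events occurs, Lemma 1(c) gives a space $E$ exposing every $V_i$, once the constants are added. Its dimension is at most $(400J+1)^\ell+1=o(k)$.

**Property 2.** The bad event for row $i$ is that it stalls more than $6\delta N$ times and ends with $|V_i|\ge3k/2$. Put $q(C)=\mathbb P(C\subseteq U)$, which can only increase as $C$ shrinks. We split the event according to the final set $C_i$, which we may assume is nonempty.

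Suppose first that $q(C_i)<3\delta$. Then every stall occurred in a round whose current set $C$ satisfied $q(C)<3\delta$ and $C\subseteq U$. The indicator of such a round has conditional mean at most $3\delta$. By (T2), there are more than $6\delta N$ such rounds with probability $e^{-\Omega(k)}$.

Suppose next that $q(C_i)\ge3\delta$, and condition on all the rounds. Consider a trial that begins with $|V_i|\ge3k/2$. By Lemma 5(b) and (c), with conditional probability at least $3\delta-\delta-\delta=\delta$, both of the following hold:

- at most $\ell$ sampled sets cover $C_i$;
- $|V_i\setminus U|\ge\alpha k$.

Such a trial reduces the size of $V_i$ to at most $\min(\ell k,\,|V_i|-\alpha k)$. It can therefore happen at most $1+\ell/\alpha=O(1)$ times. Apply (T1) to the indicators of these trials, set to $1$ once $|V_i|<3k/2$. The probability of ending with $|V_i|\ge3k/2$ is then $e^{-\Omega(J)}$.

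Every bad event has probability $k^{-\omega(1)}$ and depends only on coins within distance four of its vertex. By (T4), all of them can be avoided. ∎

### A.4 Running time

The proof uses (T4) a bounded number of times, each time with $O(L)$ events. Each event can be checked in polynomial time, since $\ell$ is an absolute constant. The functions in Lemmas 1 and 2 come from explicit formulas and interpolation. The large multiples in Lemma 1 are obtained from maxima of finitely many known ratios. Finally, $Q$ and $K$ are found by linear algebra. This proves the last assertion of Theorem 1, counting arithmetic operations, comparisons and logarithms at unit cost.

## Appendix B. Proof of Theorem 2

Sections B.1 and B.2 also apply to matrices from which some rows have been removed.

### B.1 From colorings to logits

Let $\chi$ be a proper coloring of the support graph, using the same $N$ colors for rows and columns. A *slot* is a pair $(v,a)$ consisting of a vertex $v$ and a color $a\ne\chi(v)$. In the *slot graph*, each support edge $ij$ joins $(i,\chi(j))$ to $(j,\chi(i))$. The *6-core* is what remains after repeatedly removing slots of degree at most five.

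**Lemma 6.** *If every row lies on at most $h$ edges of the 6-core, then $A$ has logit rank at most $11N+2h+1$.*

*Proof.* Remove slots one at a time until only the core remains. A removed slot *owns* the at most five edges that disappear with it. Give the removed slots strictly increasing exponents $\tau\in[1,3/2]$, in the order of removal. Give each row $i$ an extra slot $(i,*)$ of exponent $7/4$, which owns the core edges of that row.

Attach a variable polynomial $p_s$ of degree at most $10$ to each removed slot $s$. Attach one of degree at most $2h$ to each extra slot. Write $p$ for the collection of these polynomials.

Identify each vertex with its row or column index in $[L]$. The vector of a vertex $v$ has $N$ groups of $11$ coordinates, followed by one group of $2h+1$ coordinates.

- Group $\chi(v)$ is $(1,v,\dots,v^{10})$.
- Group $a\ne\chi(v)$ is the coefficient vector of $\eta^{\tau(v,a)}p_{(v,a)}$ if that slot was removed, and is zero otherwise.
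- The last group is $(1,j,\dots,j^{2h})$ for a column $j$. For a row $i$, it is the coefficient vector of $\eta^{7/4}p_{(i,*)}$.

Let $Z_{ij}$ be the inner product of the vectors of row $i$ and column $j$. If $\chi(i)=\chi(j)$, then $ij$ is not an edge, and $Z_{ij}\to\sum_{s=0}^{10}(ij)^s>0$ as $\eta\to0$. Otherwise,
$$Z_{ij}=\eta^{\tau(i,\chi(j))}p_{(i,\chi(j))}(j)+\eta^{\tau(j,\chi(i))}p_{(j,\chi(i))}(i)+\eta^{7/4}p_{(i,*)}(j)+O(\eta^2).$$
Here the terms of unremoved slots are omitted, and the remainder is quadratic in $p$.

Divide each entry by the power of $\eta$ with the smallest exponent present in its formula, and call the result $\tilde Z(\eta,p)$. This map and its derivative in $p$ extend continuously to $\eta=0$.

On an edge, $\tilde Z(0,p)$ is the polynomial of the owner evaluated at the other endpoint. By interpolation, the linear map from $p$ to these edge values is onto. Let $p_s^0(x)=\prod_u(x-u)^2$, where $u$ ranges over the other endpoints of the edges owned by $s$. Then $\tilde Z(0,p^0)$ is zero on edges and positive elsewhere.

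Restrict $p$ to an affine subspace through $p^0$ on which the edge map is bijective. Apply the implicit function theorem with $\eta$ as a continuous parameter. For a fixed small $\eta>0$, all sufficiently small edge values can then be prescribed, while the other entries stay above a fixed positive constant.

Prescribe $Z_{ij}=-\sigma\log A_{i,j}$ on the edges. For small $\sigma>0$, the logits $-Z/\sigma$ satisfy (2) and (3). ∎

### B.2 A coloring with a small core

**A numerical bound.** Let $\psi(x)=\mathbb P(\mathrm{Poisson}(x)\ge5)$, so that $\psi'(x)=e^{-x}x^4/24$. The ratio
$$\frac{\psi(x)}{x\psi'(x)}=\sum_{s\ge5}\frac{24\,x^{s-5}}{s!}$$
increases from $1/5$ to infinity. Hence $\psi(x)/x$ is maximized at the point $x^*$ where this ratio equals $1$, and the maximum is $\psi'(x^*)$.

At $x=6.32$ we have $\psi(x)<0.7556$, $x\psi'(x)>0.7561$ and $\psi'(x)<0.1197$. Thus $x^*>6.32$. Since $\psi'$ decreases beyond $4$, it follows that $\psi(x)\le0.1197x$ for all $x\ge0$.

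Put $\rho=8.35/k$, $x_0=1$ and $x_{s+1}=\mathbb P(\mathrm{Bin}(k,\rho x_s)\ge5)$. For fixed $s$ and $k\to\infty$, the number $x_s$ converges to the $s$-th iterate of $x\mapsto\psi(8.35x)$, started at $1$. Since $8.35\cdot0.1197<1$, there is an absolute constant $D$ with $x_D<10^{-4}$ for all large $k$. Take $g=2D+8$.

**The coloring.** Let $N=\lceil k/8.34\rceil$, and color the rows independently and uniformly. A color is *available* at column $j$ if no neighboring row has it. The expected number of available colors is $Nq_j$, where
$$q_j=(1-1/N)^{\deg j}\ge e^{-9}.$$
If at least $0.999Nq_j$ colors are available, column $j$ picks one of them uniformly. Otherwise it stays uncolored, which is a bad event. Each of the at most $k$ neighbors changes the number of available colors by at most one. By the bounded differences inequality, this bad event has probability $e^{-\Omega(k)}$.

**The core edges of a row.** Fix a row $i$ and condition on its color $a$. Its neighborhood of radius $D+2$ is a tree, which we root at $i$. Fix a color $b\ne a$.

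Call a non-root vertex *$0$-rich* if it is a row of color $a$ or a column of color $b$. Call it *$(s+1)$-rich* if it is $0$-rich and has at least five $s$-rich children. We claim the following for vertices at depth at most $D+1-s$.

- A row is $s$-rich with probability at most $x_s/N$.
- Given that its parent has color $a$, a column is $s$-rich with probability at most $\rho x_s$.

We use induction on $s$. A row has color $a$ with probability $1/N$. Given this, the richness events of its children are independent, which gives the first bound.

For a column $j$, the color $b$ is available with probability $q_j/(1-1/N)$. When it is available, it is chosen with probability at most $1/(0.999Nq_j)$, whatever the other variables are. The product of these two numbers is
$$\frac1{0.999(N-1)}\le\rho.$$
Conditional on the availability of $b$, the children of $j$ are independently $s$-rich, each with probability at most $x_s/(N-1)\le\rho x_s$. This gives the second bound.

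If the edge $ij$ lies in the 6-core, then $j$ is $D$-rich for $b=\chi(j)$. Each neighbor $j$ of $i$ is $D$-rich for some $b$ with probability at most $N\rho x_D\le2\cdot10^{-4}$. Given the color of $i$, these events are independent across the neighbors.

The bad event for row $i$ is that more than $h=\lceil0.0004k\rceil$ of them occur. By (T2), its probability is $e^{-\Omega(k)}$. It depends only on variables within distance $D+2$ of $i$.

By (T4), some coloring avoids all bad events. Lemma 6 then bounds the logit rank by
$$11N+2h+1\le1.3198k+O(1)\le1.32k-3.\tag{5}$$
This proves part 1.

### B.3 Random supports

Fix $k$. In a uniformly random $k$-regular bipartite graph, the expected number of copies of a fixed graph with $v$ vertices and $e$ edges is $O(L^{v-e})$, by the pairing model [18]. Hence, with probability tending to one, distinct cycles shorter than $g$ are at distance greater than two from each other.

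Choose one row from each such cycle. The chosen rows have disjoint supports. The other rows have a support graph with no cycle shorter than $g$, so (5) applies to them.

For a chosen row $i$, set
$$Z_{ij}=\log A_{a,j}-R(i-a)^2$$
if $j$ lies in the support of a chosen row $a$, and set $Z_{ij}=-R$ otherwise. For large $R$, these rows satisfy (2) and (3). Each column is a polynomial of degree at most two in $i$, so together these rows have rank at most three. Stacking the two groups of rows gives logit rank at most $1.32k$, which proves part 2. ∎
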